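\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[most]{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Walk}{\mathsf{Walk}}

\title{Variance Reduction without Lower Curvature Bounds:\\ Finite Sums under One-Sided H\"older Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many component evaluations are needed to find an $\eps$-stationary point of an average of $n$ functions on $\R^d$ when each function satisfies only a one-sided H\"older condition with exponent $\alpha$. Nothing is assumed about negative curvature or gradient variance. Gradient descent takes $K_\eps\asymp\eps^{-(1+\alpha)/\alpha}$ steps of cost $n$ each. For $\alpha>1/2$, with $n$ at least a fixed power of $d$ and $d$ at least polylogarithmic, we prove that the minimax complexity is
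\[
\widetilde\Theta\big(n+d^{1/(2\alpha)}n^{1-1/(2\alpha)}K_\eps\big).
\]
For $\alpha=1$ this is $n+\sqrt{nd}\,\eps^{-2}$, so removing the lower curvature bound from the classical theory costs a factor $\sqrt d$. For $\alpha\le1/2$, we show that $\widetilde O(n+d^4K_\eps)$ evaluations suffice. For $d\ge n$, variance reduction is impossible: full-batch gradient descent is optimal among all randomized algorithms. The upper bounds use random second differences, which either find a descent step or produce a small local model of the sum.
\end{abstract}

\section{Introduction}

Empirical risk minimization leads to objectives
\[
F(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\R^d,\qquad F(0)-\inf F\le\Delta .
\]
The usual assumption on the components is
\begin{equation}\label{eq:lip}
\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\| .
\end{equation}
Gradient descent then reaches $\|\nabla F(x)\|\le\eps$ with $O(nL\Delta/\eps^2)$ component evaluations. Variance reduction lowers this to $O(n+\sqrt nL\Delta/\eps^2)$ \cite{spider,page}, which is optimal \cite{peng}.

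Ahmadova and Huseynov \cite{ah} study descent under the weaker condition
\begin{equation}\label{eq:osh}
\ip{\nabla f(x)-\nabla f(y)}{x-y}\le c_\alpha\|x-y\|^{1+\alpha},\qquad\alpha\in(0,1],
\end{equation}
which leaves negative curvature unrestricted. Integration along a segment gives
\begin{equation}\label{eq:descent}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\frac{c_\alpha}{1+\alpha}\|y-x\|^{1+\alpha}.
\end{equation}
Their full-batch method needs $O(1+K_\eps)$ steps, where
\[
K_\eps:=c_\alpha^{1/\alpha}\,\Delta\,\eps^{-(1+\alpha)/\alpha}.
\]
They leave stochastic variants and cheaper curvature probes open.

We ask whether the cost $n$ per step can be reduced when every $f_i$ satisfies \eqref{eq:osh} and nothing more. Variance-reduced methods sample the differences $\nabla f_i(y)-\nabla f_i(x)$, and \eqref{eq:osh} does not bound their size. One component can change the full gradient by any amount over any distance.

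Our starting point is the second difference
\begin{equation}\label{eq:second}
S_xf(z):=2f(x)-f(x+z)-f(x-z).
\end{equation}
It is linear in $f$, and \eqref{eq:descent} bounds it from below. If $S_xF(z)$ is large, then $x+z$ or $x-z$ is a good descent step. Otherwise the numbers $S_xf_i(z)$ are small on average, since they cannot cancel. For random $z$ they control the variation of $\nabla f_i$ on a whole ball, so they can serve as sampling weights.

\paragraph{Contributions.}
Let $\theta:=\max\{0,1-1/(2\alpha)\}$.
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{Variance reduction from upper curvature alone.} For all $\alpha,n,d$, we give a method with cost $\widetilde O(n+d^4n^\theta K_\eps)$.
\item \textbf{Sharp dimension dependence for large sums.} If $\alpha>1/2$ and $n$ exceeds a fixed power of $d$, we improve this to $\widetilde O(n+d^{1-\theta}n^\theta K_\eps)$.
\item \textbf{A matching lower bound.} Once $n$ and $d$ exceed a squared logarithm, every randomized algorithm needs $\widetilde\Omega(n+\min\{n,d\}^{1-\theta}n^\theta K_\eps)$ evaluations. For $d\ge n$, the method of \cite{ah} is optimal up to a constant.
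\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:background} defines the model and the basic algorithm. Section~\ref{sec:theory} states the results, and Section~\ref{sec:examples} gives examples. All proofs are in the appendix.

\section{Related work}\label{sec:related}

\paragraph{Smooth finite sums.}
SPIDER \cite{spider} and PAGE \cite{page} need \eqref{eq:lip} at least in mean square. Allen-Zhu \cite{natasha} and Zhou and Gu \cite{zhougu} distinguish upper from lower curvature, but require both to be finite. To our knowledge, no method was known to reduce the factor $n$ under \eqref{eq:osh} alone.

\paragraph{Difference-of-convex methods.}
For $\alpha=1$, our components are a quadratic minus a convex function. Variance-reduced methods for such problems achieve the factors $n^{2/3}$ \cite{lethi} and $n^{1/2}$ \cite{dcapage}. Both assume that the sampled convex parts are smooth, individually or on average.

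\paragraph{Coresets and sample reuse.}
Sampling terms according to their largest possible influence is the sensitivity framework of \cite{ls}. Huang et al.\ \cite{huang} use local coresets along a descent path for smooth losses. Jambulapati et al.\ \cite{jlls} obtain sampling weights for sums of norms from random evaluations. Our Lemma~\ref{lem:reuse} builds on the lazy updates of \cite{hr} and the description-length arguments of \cite{ladder,dwork}.

\paragraph{Lower bounds.}
We use gated chains in the manner of Carmon et al.\ \cite{carmon}. Hiding each link in weakly biased signs is taken from Peng, Tang and Jia \cite{peng}. Those constructions let the dimension grow with the length of the chain. Lower bounds in fixed dimension, for a single function, were recently proved in \cite{ou,zls}. We construct an explicit chain in polylogarithmic dimension that can be split into one-sided components.

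\section{Background}\label{sec:background}

\subsection{Regularity models}

\begin{assumption}[One-sided H\"older components]\label{ass:main}
Every $f_i\in C^1(\R^d)$ satisfies \eqref{eq:osh}, and $F(0)-\inf F\le\Delta$.
\end{assumption}

An \emph{evaluation} chooses $(i,x)$ and returns $(f_i(x),\nabla f_i(x))$. Algorithms know the parameters, may be randomized, and may choose evaluations adaptively. Let $\NN$ be the least budget with which some algorithm returns a point with $\|\nabla F(x)\|\le\eps$, with probability at least $2/3$, on every instance satisfying Assumption~\ref{ass:main}. Table~\ref{tab:rates} summarizes the results.

\begin{table}[ht]
\centering\small
\caption{Complexity up to logarithms. The precise ranges are given in Section~\ref{sec:theory}.}
\label{tab:rates}
\begin{tabular}{@{}lll@{}}
\toprule
Components & Regime & Evaluations\\
\midrule
Lipschitz gradient \cite{spider,peng} & unrestricted $d$ & $\Theta(n+\sqrt n\,L\Delta/\eps^2)$\\
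One-sided Lipschitz & $n\ge d^C$ & $\Theta(n+\sqrt{nd}\,c_1\Delta/\eps^2)$\\
One-sided H\"older, $\alpha>1/2$ & $n\ge d^C$ & $\Theta(n+d^{1-\theta}n^\theta K_\eps)$\\
One-sided H\"older, $\alpha\le1/2$ & $n\ge d$ & between $n+dK_\eps$ and $n+d^4K_\eps$\\
One-sided H\"older, any $\alpha$ & $d\ge n$ & $\Theta(nK_\eps)$\\
\bottomrule
\end{tabular}
\end{table}

Constants $C,C_0,C_1,\dots$ depend only on $\alpha$, and $C$ may change between lines. Put $\LL=\lceil C_0\log(2+nd(1+K_\eps))\rceil$ with $C_0$ large. We write $a\lesssim b$ for $a\le\LL^Cb$. Balls $B(x,\rho)$ are closed.

\subsection{Curvature estimates and step proposals}\label{sec:algorithm}

For the upper bounds, replace $f_i(x)$ by $9f_i(rx)/(\eps r)$ with $r=(\eps/(9c_\alpha))^{1/\alpha}$. The target gradient norm becomes $9$, the gap is at most $CK_\eps$, and \eqref{eq:descent} holds with remainder $\omega(\|y-x\|)$, where
\[
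\omega(t):=t^{1+\alpha}.
\]
After adding dummy coordinates, $d$ is a power of $4$. All iterates lie in the lattice $(2\sqrt d)^{-1}\mathbb Z^d$.

\paragraph{Scores.}
To \emph{probe} a ball $B(x,\rho)$ with $\rho\ge1$, draw $10\LL$ independent uniform vectors $\xi\in\{\pm1\}^d$. Let $Z$ be the list of all vectors $s\rho\xi/\sqrt d$ with $s\in\{1,2,4,\dots,4\sqrt d\}$. Define
\[
\lambda(f):=\sum_{z\in Z}\Big(1+\frac{S_xf(z)}{\omega(4\|z\|)}\Big),\qquad\lambda_i:=\lambda(f_i).
\]
Each summand is at least $1/2$, because $S_xf_i(z)\ge-2\omega(\|z\|)$. Thus $\lambda_i\ge1$. The mean of the $\lambda_i$ is $\lambda(F)$, and one score costs $\lesssim1$ evaluations.

\paragraph{Models.}
A \emph{model} is a function $G(y)=\ip ay+\sum_ip_if_i(y)$ with known $a$ and known $p_i\ge0$. Its \emph{mass} is $\sum_ip_i$, and its \emph{size} $|G|$ is the number of nonzero $p_i$. Given probabilities $\pi_i\in(0,1]$ for its terms and independent uniform $U_i\in[0,1]$, its \emph{sparsification} at $x$ is
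\begin{equation}\label{eq:sparse}
\widehat G(y)=\ip{\nabla G(x)}y+\sum_{i:\,U_i\le\pi_i}\frac{p_i}{\pi_i}\big(f_i(y)-\ip{\nabla f_i(x)}y\big).
\end{equation}

Let $\Lambda=8\sqrt d$ and $R_\ell=\Lambda^\ell$. Each routine below returns either a point marked \emph{stationary}, or a point together with a \emph{length} that bounds the distance moved.

\begin{tcolorbox}[title={Recursive descent},colback=white,colframe=black]
\small
$\Step_0(G,x)$. If $\|\nabla G(x)\|\le8$, return $x$ as stationary. Otherwise round $-\nabla G(x)/\|\nabla G(x)\|$ coordinatewise toward zero to a lattice vector $u$. Return $x+u$ with length $1$.

\medskip
$\Walk_\ell(G,x)$, $\ell\ge1$. Starting at $x$, apply $\Step_{\ell-1}(G,\cdot)$ repeatedly. Stop at a stationary point or when the total length reaches $R_\ell$. Return the last point, with its mark or the total length.

\medskip
$\Step_\ell(G,x)$, $\ell\ge1$.
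\begin{enumerate}[nosep,leftmargin=1.5em]
\item Probe $B(x,\rho)$ with $\rho=2R_\ell$, and score the terms of $G$.
\item If $G(x\pm z)\le G(x)-\omega(4\|z\|)$ for some sign and some $z\in Z$, return that point with length $\|z\|$.
\item Otherwise sparsify at $x$ with $\pi_i=\min\{1,\LL^{C_1}d^3\rho^{2\alpha}p_i\lambda_i\}$, and return $\Walk_\ell(\widehat G,x)$.
\end{enumerate}
\end{tcolorbox}

By induction, $\Step_\ell$ returns lengths in $[R_\ell,R_{\ell+1}]$. Hence $\Walk_\ell$ makes at most $\Lambda$ calls, returns lengths in $[R_\ell,2R_\ell]$, and always returns a point of $B(x,2R_\ell)$.

\section{Main theory}\label{sec:theory}

The lemmas and the proposition use the normalization of Section~\ref{sec:algorithm}. We say that $w\ge1$ \emph{dominates} $f$ on $B(x,\rho)$ if, throughout that ball,
\[
\|\nabla f(y)-\nabla f(x)\|\le w,\qquad|f(y)-f(x)-\ip{\nabla f(x)}{y-x}|\le w\rho .
\]

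\begin{lemma}[Scores control gradient variation]\label{lem:probe}
Probe $B(x,\rho)$. With probability at least $1-e^{-\LL}$, both statements hold.
\begin{enumerate}[label=(\alph*),nosep]
\item For every $i$, the number $600d\rho^\alpha\lambda_i$ dominates $f_i$ on every ball contained in $B(x,\rho)$.
\item For every $y\in B(x,\rho)$,
\[
\frac1n\sum_i\frac{\|\nabla f_i(y)-\nabla f_i(x)\|^2}{\lambda_i}
\le Cd\rho^{2\alpha}\Big(\lambda(F)+\frac{[S_xF(2(y-x))]_+}{\omega(\rho)}\Big).
\]
\end{enumerate}
\end{lemma}

Part (b) replaces mean-squared smoothness. Unless a second difference of $F$ reveals descent, importance sampling has variance $\lesssim d\rho^{2\alpha}$.

\begin{lemma}[Local sparsification]\label{lem:sparse}
Let $1\le\rho\le2n$ and $D\ge d\LL$. Suppose that $w_i$ dominates $f_i$ on $B(x,\rho)$, and that
\[
\max_{\pi_i<1}\frac{p_iw_i}{\pi_i}\le b,\qquad\sum_{\pi_i<1}\frac{p_i^2w_i^2}{\pi_i}\le V .
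\]
With probability at least $1-e^{-D}$, for all lattice points $y\in B(x,\rho)$, the three errors
\[
|\mathrm{mass}(\widehat G)-\mathrm{mass}(G)|,\qquad\|\nabla\widehat G(y)-\nabla G(y)\|,\qquad
\rho^{-1}|(\widehat G-G)(y)-(\widehat G-G)(x)|
\]
are at most $C(\sqrt{VD}+bD)$.
\end{lemma}

\begin{proposition}[Recursive descent]\label{prop:step}
Let $\delta=1/(4\LL)$, $\nu=\max\{1,2\alpha\}$ and $R_\ell\le n$. Let $G$ have mass at most $2-\ell\delta$. Except with probability $O(R_\ell e^{-\LL})$, the call $\Step_\ell(G,x)$ uses $\lesssim|G|+d^{7/2}R_\ell^\nu$ evaluations, and its output $y$ satisfies
\[
\|\nabla G(y)\|\le8+\ell\delta\ \text{ if it is stationary},\qquad
G(y)\le G(x)-(2-\ell\delta)t\ \text{ if it has length }t .
\]
\end{proposition}

\begin{theorem}[Upper bound for all parameters]\label{thm:all}
For all $\alpha\in(0,1]$ and all $n,d$,
\[
\NN\lesssim n+d^4n^\theta K_\eps .
\]
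\end{theorem}

To obtain the correct power of $d$ we must use part (b) of Lemma~\ref{lem:probe}. That is a variance bound at a fixed point, whereas our iterates depend on the sampled components. Resampling at every iterate is too expensive, and a union bound over all points loses a power of $d$. The next lemma avoids both losses.

Let $2\le M\le n$, $H=\lfloor\log_2M\rfloor+2$ and $\eta=\sqrt{30\LL}$. Let $U^1,\dots,U^H$ be independent and uniform on $[0,1]^n$. A \emph{query} $q$ consists of functions $q_1,\dots,q_n$ on $[0,1]$, and its \emph{value} is $\mu(q)=\sum_i\int_0^1q_i$. It is \emph{admissible} if
\[
\max_i\sup|q_i|\le\frac1{2\eta M}\qquad\text{and}\qquad\sum_iq_i(U_i^k)^2\le1\ \text{ for all }k .
\]

\begin{lemma}[Sample reuse]\label{lem:reuse}
There is an answering rule that reads only the numbers $q_i(U^k_i)$ and has the following property. Suppose that at most $M$ queries are asked, each determined by the previous answers. With probability at least $1-e^{-\LL}$, every query before the first inadmissible one is answered with error at most $2\eta H$.
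\end{lemma}

\begin{theorem}[Sharp upper bound for large sums]\label{thm:sharp}
If $\alpha>1/2$ and $n\ge(d\LL)^{C}$, then
\[
\NN\lesssim n+d^{1-\theta}n^\theta K_\eps .
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\alpha\in(0,1]$, $K_\eps\ge C$ and $d_0:=\min\{n,d\}\ge C\LL^2$. Then
\[
\NN\ge\frac1C\Big(n+d_0K_\eps+\LL^{-\theta}d_0^{1-\theta}n^\theta K_\eps\Big).
\]
\end{theorem}

Combining these bounds with the rate of gradient descent \cite[Theorem~1]{ah} gives the main conclusion.

\begin{corollary}[Minimax complexity]
Assume the hypotheses of Theorem~\ref{thm:lower}. If $d\ge n$, then $\NN=\Theta(nK_\eps)$. If $\alpha>1/2$ and $n\ge(d\LL)^C$, then
\[
\NN=\widetilde\Theta\Big(n+d^{\frac1{2\alpha}}\,n^{1-\frac1{2\alpha}}\,\frac{c_\alpha^{1/\alpha}\Delta}{\eps^{(1+\alpha)/\alpha}}\Big).
\]
\end{corollary}

\section{Examples}\label{sec:examples}

The proofs of the upper bounds use only \eqref{eq:descent}. They therefore hold when $\nabla f_i$ is replaced by any fixed vector field $g_i$ satisfying that inequality. The conclusion is then $\|n^{-1}\sum_ig_i(x)\|\le\eps$.

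This covers any pointwise minimum of finitely many functions satisfying \eqref{eq:descent}, with $g_i$ the gradient of a minimizing piece. The clustering loss $\frac12\min_j\|x_j-a_i\|^2$ has $\alpha=c_1=1$ for every data set. The mixed regression loss $\min_j|\ip{a_i}{x_j}-b_i|^{1+\alpha}/(1+\alpha)$ has $c_\alpha\le2$ when $\|a_i\|\le1$. In both cases the gradients are discontinuous, so \eqref{eq:lip} fails for every $L$.

\section{Conclusion}

\paragraph{Discussion.}
Negative curvature does not slow gradient descent, but it does raise the cost of estimating gradients. For one-sided Lipschitz sums, the increase over the smooth theory is a factor $\sqrt d$ when $n$ is large and a factor $\sqrt n$ when $d\ge n$. For H\"older sums, the polynomial dependence of the cost per step on $n$ disappears at $\alpha=1/2$.

\paragraph{Limitations.}
The optimal power of $d$ remains open when $d<n<(d\LL)^C$, and when $\alpha\le1/2$ with $d<n$. The exponent $C$ in Theorem~\ref{thm:sharp} is large and grows as $\alpha\downarrow1/2$. The algorithms need $c_\alpha$ and $\alpha$. We have not optimized their logarithmic factors or tested them numerically.

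\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:probe}}

Fix $f=f_i$ and write $\lambda=\lambda_i$. For $\|u\|\le\rho$, put $v=\nabla f(x+u)-\nabla f(x)$. Apply \eqref{eq:descent} from $x$ to $x+u$ and then to $x+z$, and separately from $x$ to $x-z$:
\begin{align*}
f(x+z)&\le f(x)+\ip{\nabla f(x)}z+\ip v{z-u}+\omega(\rho)+\omega(\|z\|+\rho),\\
f(x-z)&\le f(x)-\ip{\nabla f(x)}z+\omega(\|z\|).
\end{align*}
Add these inequalities. Since $\omega$ is superadditive and $S_xf$ is even,
\begin{equation}\label{eq:key}
|\ip vz|\le|\ip vu|+S_xf(z)+\omega(2\|z\|+2\rho)\qquad\text{for all }z.
\end{equation}
Let $\mathcal V$ be the closure of the set of pairs $(u,v)$. Inequality \eqref{eq:key} holds on $\mathcal V$. Applying it to coordinate vectors of length $2\sqrt d\rho$ shows that $\mathcal V$ is bounded.

For each scale $s$, let $\mathcal V_s$ be the set of pairs in $\mathcal V$ with
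\[
|\ip vu|\le\frac{s\rho}{4\sqrt d}\|v\| .
\]
It is compact and contains $(0,0)$. Choose a pair in $\mathcal V_s$ with largest $\|v\|$. This choice does not depend on the probes. Since $\E\ip v\xi^4\le3\|v\|^4$, the Paley--Zygmund inequality gives $|\ip v\xi|\ge\|v\|/2$ with probability at least $3/16$. So one of the $10\LL$ sign vectors has this property, except with probability $e^{-2\LL}$. By a union bound, this holds for all $i$ and $s$ with probability at least $1-e^{-\LL}$.

Use the corresponding $z=s\rho\xi/\sqrt d$ in \eqref{eq:key}. We obtain
\[
\frac{s\rho}{4\sqrt d}\|v\|\le\lambda\,\omega(4s\rho)\le16s^2\lambda\rho^{1+\alpha}.
\]
By maximality,
\begin{equation}\label{eq:scale}
\|v\|\le64s\sqrt d\,\lambda\rho^\alpha\qquad\text{on }\mathcal V_s .
\end{equation}

For $s=4\sqrt d$ we have $\mathcal V_s=\mathcal V$. Thus any two gradients of $f$ on $B(x,\rho)$ differ by at most $512d\lambda\rho^\alpha$. Applying \eqref{eq:descent} in both directions gives
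\[
|f(y)-f(y')-\ip{\nabla f(y')}{y-y'}|\le\|\nabla f(y)-\nabla f(y')\|\,\|y-y'\|+\omega(\|y-y'\|).
\]
This proves (a).

For (b), let $s$ be the least scale with $(u,v)\in\mathcal V_s$. If $s=1$, then \eqref{eq:scale} gives $\|v\|^2\le64^2d\lambda^2\rho^{2\alpha}$. Otherwise $(u,v)\notin\mathcal V_{s/2}$, so $\|v\|\le8\sqrt d\,|\ip vu|/(s\rho)$. Multiplying by \eqref{eq:scale} gives $\|v\|^2\le512d\lambda\rho^{\alpha-1}|\ip vu|$. Moreover, \eqref{eq:key} with $z=2u$ gives $|\ip vu|\le S_xf(2u)+\omega(6\rho)$. In both cases,
\[
\frac{\|v\|^2}\lambda\le Cd\rho^{2\alpha}\Big(\lambda+\frac{S_xf(2u)+\omega(6\rho)}{\omega(\rho)}\Big).
\]
Average over $i$ and use $\lambda(F)\ge1$. \qed

\subsection{Proof of Lemma~\ref{lem:sparse}}

Fix $y$ and a unit vector, and project the gradient error on that vector. Each of the three errors is then the absolute value of a sum
\[
\sum_{\pi_i<1}\big(\mathbf 1\{U_i\le\pi_i\}/\pi_i-1\big)p_ia_i,\qquad|a_i|\le w_i .
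\]
The terms are independent, centered and bounded by $b$, and their variances sum to at most $V$. Apply Bernstein's inequality. Take a union bound over the at most $e^{d\LL}$ lattice points and over a $1/2$-net of the unit sphere of size at most $5^d$. \qed

\subsection{Proofs of Proposition~\ref{prop:step} and Theorem~\ref{thm:all}}

We use induction on $\ell$. For $\ell=0$, the rounding error is at most $1/2$ and $\|u\|\le1$. If $\|\nabla G(x)\|>8$, then $G(x+u)\le G(x)-4+2$, as required.

Let $\ell\ge1$. A return in line 2 with length $t$ decreases $G$ by at least $\omega(4t)\ge4t$. Otherwise $S_xG(z)\le2\omega(4\|z\|)$ for every $z\in Z$. Hence
\[
\sum_ip_i\lambda_i=\sum_{z\in Z}\Big(\mathrm{mass}(G)+\frac{S_xG(z)}{\omega(4\|z\|)}\Big)\le4|Z|\lesssim1 .
\]
Put $N=\LL^{C_1}d^3\rho^{2\alpha}$ and $w_i=600d\rho^\alpha\lambda_i$. By Lemma~\ref{lem:probe}(a), Lemma~\ref{lem:sparse} applies with
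\[
b=600d\rho^\alpha/N,\qquad V=b\sum_ip_iw_i\lesssim d^2\rho^{2\alpha}/N,\qquad D=d\LL .
\]
For $C_1$ large, all three errors are at most $\delta/2$. A Chernoff bound gives $|\widehat G|\lesssim d^3R_\ell^{2\alpha}$. These statements fail with probability $O(e^{-\LL})$.

The mass of $\widehat G$ is at most $2-(\ell-1)\delta$, so the induction hypothesis applies to each step of $\Walk_\ell(\widehat G,x)$. The output lies in $B(x,\rho)$. Passing from $\widehat G$ back to $G$ changes its gradient by at most $\delta$, and changes the decrease by at most $\delta\rho/2\le\delta t$. This proves both guarantees.

There are at most $2R_\ell$ recursive calls of $\Step$, which gives the failure probability. At most $\Lambda^{\ell-j+1}$ of them receive a model built at level $j$. So the cost is
\[
\lesssim|G|+\sum_{j=1}^\ell\Lambda^{\ell-j+1}d^3R_j^{2\alpha}\lesssim|G|+d^{7/2}R_\ell^\nu .
\]
This proves the proposition. It also shows that $\Walk_\ell(G,x)$ costs
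\begin{equation}\label{eq:walkcost}
\lesssim\sqrt d\,|G|+d^{7/2}R_\ell^\nu .
\end{equation}

For Theorem~\ref{thm:all}, take the largest $\ell\ge0$ with $d^{7/2}R_\ell^\nu\le n$, or $\ell=0$ if there is none. Then $R_\ell\ge n^{1/\nu}/(8d^4)$ and $\ell\delta\le1/4$. Iterate $\Step_\ell(F,\cdot)$ from $0$. Each call costs $\lesssim n$, and it either decreases $F$ by at least $R_\ell$ or returns a point with gradient norm at most $9$. Thus $1+CK_\eps/R_\ell$ calls suffice, and $1-1/\nu=\theta$ gives the bound. We halt if the budget is exceeded. For $C_0$ large, the total failure probability is below $1/3$. \qed

\subsection{Proof of Lemma~\ref{lem:reuse}}

\textbf{Step 1: The rule.}
Maintain linear combinations $\phi^1,\dots,\phi^H$ of the queries, initially zero. For the current query $q$, define the predictions
\[
a_k=\sum_i\big(1-\phi^k_i(U_i^k)\big)q_i(U_i^k).
\]
While some $k<H$ has $|a_k-a_{k+1}|>2\eta$, take the least such $k$, put $s=\operatorname{sign}(a_k-a_{k+1})$, perform the \emph{$k$-update}
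\[
\phi^k\leftarrow\phi^k+2\eta sq,\qquad\phi^{k+1}\leftarrow\phi^{k+1}-\eta sq,
\]
and recompute the predictions. Then answer with the integer in $[-n,n]$ nearest to $a_1$.

Let $M_k$ count the $k$-updates so far, with $M_H=0$. Put $M_0=M$ and $Y=\sum_{k\ge1}2^kM_k$. We only consider times before the first inadmissible query.

\medskip\noindent\textbf{Step 2: Updates increase a potential.}
Define
\[
\Phi_k(\phi)=\sum_i\phi_i(U_i^k)-\mu(\phi)-\frac12\sum_i\phi_i(U_i^k)^2,\qquad\Psi=\sum_{k=1}^H2^k\Phi_k(\phi^k).
\]
Adding $\tau q$ to $\phi^k$ increases $\Phi_k$ by at least $\tau(a_k-\mu(q))-\tau^2/2$. In a $k$-update the terms containing $\mu(q)$ cancel. So $\Psi$ increases by at least $2^k(2\eta|a_k-a_{k+1}|-3\eta^2)\ge2^k\eta^2$. Therefore
\begin{equation}\label{eq:psilow}
\Psi\ge30\LL Y .
\end{equation}

\noindent\textbf{Step 3: Counting bounds the potential.}
For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$. So a fixed $\phi$ with all $|\phi_i|\le1$ satisfies $\E e^{\Phi_k(\phi)/2}\le1$, and
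\begin{equation}\label{eq:markov}
\Pr\big(\Phi_k(\phi)>6\LL m\big)\le e^{-3\LL m}.
\end{equation}
Let the record $\mathcal R_k$ list the query number and sign of each $k$-update. Let $\mathcal R_0$ list the answers, padded to length $M$.

The queries asked so far can be reconstructed from $U^1,\dots,U^{k-1}$ and $\mathcal R_{k-1}$. For $k=1$ this is the hypothesis. For $k\ge2$, simulate $\phi^1,\dots,\phi^{k-1}$. The tests with index below $k-1$ involve only known quantities. Whenever they all pass, the record tells whether a further $(k-1)$-update occurs for the current query. Updates of larger index do not affect the simulated combinations.

Consequently $\phi^k$ is determined by $U^1,\dots,U^{k-1}$, $\mathcal R_{k-1}$ and $\mathcal R_k$. There are at most $(m+1)(2n+1)^m\le e^{\LL m}$ pairs of records of total length $m\ge1$, and $\phi^k=0$ if both are empty. Condition on $U^1,\dots,U^{k-1}$ and take a union bound in \eqref{eq:markov}. Except with probability $2He^{-2\LL}$, at all times and for all $k$,
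\[
\Phi_k(\phi^k)\le6\LL(M_{k-1}+M_k)\qquad\text{provided all }|\phi^k_i|\le1 .
\]
If this proviso holds for every $k$, then $\Psi\le6\LL(2M+3Y)$, and \eqref{eq:psilow} gives $Y\le M$.

Conversely, if $Y\le M$ before an update, then at most $M$ updates have occurred after it, and admissibility gives $|\phi_i^k|\le1$. By induction, $Y\le M$ at all times. In particular, the loop terminates.

\medskip\noindent\textbf{Step 4: Accuracy.}
Since $2^{H-1}>M$, no $(H-1)$-update occurs. Thus $\phi^H=0$, and the queries are those reconstructed from the empty record $\mathcal R_{H-1}$. That sequence is independent of $U^H$. Apply \eqref{eq:markov} with $m=1$ to $\pm\eta q$ for each of its queries satisfying the supremum bound. Except with probability $2Me^{-3\LL}$, we get $\eta|a_H-\mu(q)|\le6\LL+\eta^2/2\le\eta^2$. The answer therefore has error at most $\eta+2\eta(H-1)+1/2\le2\eta H$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

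We construct an \emph{epoch} that costs $\widetilde O(n)$ evaluations and either finds a stationary point or decreases $F$ by about $(n/d)^{1/(2\alpha)}$.

\medskip\noindent\textbf{Step 1: Parameters.}
Let $A=\LL^{C_2}$ with $C_2$ large. Until Step 7, the factors hidden by $\lesssim$ do not depend on $C_2$. Let $\rho_0$ be the largest power of $2$ with $d\rho_0^{2\alpha}\le n/A$. Choose $\ell$ maximal such that
\[
Q:=\rho_0/(2R_\ell)\quad\text{satisfies}\quad Q^{\alpha-1/2}\ge d^2 .
\]
Then $Q=2^h$ for an integer $h$, and $Q\le d^C$. For $0\le j\le h$, put
\[
\rho_j=2^{-j}\rho_0,\qquad N_j=2^{-(\alpha+1/2)j}n,\qquad b=\frac{600d\rho_0^\alpha\sqrt Q}n\le600\sqrt{dQ/n}.
\]
A parameter $D$ with $d\LL\le D\lesssim d$ is fixed in Step 4. Since $n\ge(d\LL)^C$ with $C$ large, we may assume
\begin{equation}\label{eq:large}
\ell\ge1,\qquad2\rho_0\le\omega(\rho_h),\qquad N_h\ge D,\qquad Qd\le n,\qquad b\le(dQDA)^{-2}.
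\end{equation}

\noindent\textbf{Step 2: Nested pools.}
An epoch visits points $x_0,\dots,x_Q$. Consecutive points are joined by one call of $\Walk_\ell$, so they are at most $2R_\ell=\rho_h$ apart. A dyadic interval $I=[a,a+2^{-j}Q)$ of depth $j$ has the ball $B_I=B(x_a,\rho_j)$. These balls are nested along the dyadic tree.

When $x_a$ is reached, $B_I$ is probed with fresh signs. This defines scores $\lambda_i^I$ for all $i$, although we compute only some of them. With $J$ ranging over $I$ and its ancestors, and $j(J)$ denoting depth, set
\[
\pi_i^I=\min\Big\{1,\min_J\frac{N_{j(J)}\lambda_i^J}n\Big\},\qquad w_i^I=\min_J600d\rho_{j(J)}^\alpha\lambda_i^J .
\]
Since $\rho_j^\alpha/N_j=2^{j/2}\rho_0^\alpha/n$,
\begin{equation}\label{eq:b}
\frac{w_i^I}{n\pi_i^I}\le b\qquad\text{whenever }\pi_i^I<1 .
\end{equation}
Let $H$ be as in Lemma~\ref{lem:reuse} with $M=Qd$. At the start of the epoch, draw independent uniform $U^0,\dots,U^H\in[0,1]^n$. The \emph{pools} of $I$ are $\mathcal P_I^k=\{i:U_i^k\le\pi_i^I\}$. Each is contained in the corresponding pool of the parent interval, so it is found by scoring only the members of that pool. At the root we score all components.

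For a vector $e\in\R^n$, define
\[
q^{I,e}_i(u)=\mathbf 1\{u\le\pi_i^I<1\}\frac{e_i}{n\pi_i^I},\qquad
\widehat V_I^k(e)=\sum_iq_i^{I,e}(U_i^k)^2,\qquad
V_I(e)=\sum_{\pi_i^I<1}\frac{e_i^2}{n^2\pi_i^I}.
\]

\noindent\textbf{Step 3: The epoch.}
Compute $g_0=\nabla F(x_0)$. For $t=0,\dots,Q-1$, do the following.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $t\ge1$, let $I=[a,t)$ be the largest dyadic interval ending at $t$. Put $v_i=\nabla f_i(x_t)-\nabla f_i(x_a)$. Let $|v|\in\R^n$ list the norms of these vectors, and let $v^{(m)}\in\R^n$ list their $m$-th coordinates. Raise an alarm if $\widehat V_I^0(|v|)>A^{-1/2}$. Otherwise, for each $m\le d$, put
\[
\sigma_m^2=4\widehat V_I^0(v^{(m)})+A^{-1/2}/d
\]
and submit $q^{I,v^{(m)}}/\sigma_m$ to the rule of Lemma~\ref{lem:reuse}. Multiply each answer by $\sigma_m$. Define $g_t$ as the resulting vector plus $g_a+n^{-1}\sum_{\pi_i^I=1}v_i$.
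\item For each dyadic interval $I$ starting at $t$, from largest to smallest, probe $B_I$ and form its pools. Raise an alarm if $|\mathcal P_I^0|>AN_{j(I)}$.
\item Let $I=[t,t+1)$. Raise an alarm if $\widehat V_I^0(w^I)>A^{-1/2}/d$. Otherwise form the sparsification \eqref{eq:sparse} of $F$ at $x_t$ using $\pi^I$ and $U^0$, with $g_t$ in place of $\nabla F(x_t)$. Run $\Walk_\ell$ on this model. If it returns a stationary point, output that point and stop. Otherwise call the returned point $x_{t+1}$.
\end{enumerate}

Suppose that an alarm is raised at time $t$ for an interval $I$ starting at $a$. For each $J\supseteq I$, let $x^J$ be the center of $B_J$. Evaluate $F$ exactly at the points $x^J\pm z$, where $z$ ranges over the probes of $J$ and the two vectors $2(x_a-x^J)$ and $2(x_t-x^J)$. End the epoch at the best of these \emph{test points}. There are $\lesssim1$ of them, and they lie in the lattice. If no alarm is raised, the epoch ends at $x_Q$.

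\medskip\noindent\textbf{Step 4: The good event.}
Condition on $x_0$. A \emph{context} for $I$ consists of the centers and probe signs of $I$ and its ancestors, together with one lattice point of $B_I$, which plays the role of $x_t$ in (i). A context determines $\pi^I$, $w^I$ and $v$. The logarithm of the number of contexts is $\lesssim d$.

Call a context \emph{valid} if its balls are nested and the conclusions of Lemma~\ref{lem:probe} hold for all its probes. In a valid context, $w_i^I$ dominates $f_i$ on $B_I$. By \eqref{eq:b}, we then have $|q_i^{I,e}|\le b$ for $e\in\{w^I,|v|,v^{(1)},\dots,v^{(d)}\}$.

Apply Bernstein's inequality and a union bound over valid contexts. For a suitable $D\lesssim d$, except with probability $O(e^{-\LL})$, the following hold for all valid contexts, all these $e$, and all $k$:
\begin{equation}\label{eq:compare}
\widehat V_I^k(e)\le2V_I(e)+Db^2,\qquad V_I(e)\le2\widehat V_I^k(e)+Db^2 .
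\end{equation}
The same comparison holds between $|\mathcal P_I^k|$ and $\sum_i\pi_i^I$, with additive term $D$. Also, the conclusion of Lemma~\ref{lem:sparse} holds for $F$, $\pi^I$ and $U^0$ with $V=V_I(w^I)$.

We assume these events. We also assume that the contexts that actually occur are valid, that Proposition~\ref{prop:step} holds for every call, and that the conclusion of Lemma~\ref{lem:reuse} holds. That lemma applies because, once $U^0$ and all other random choices are fixed, the queries depend on $U^1,\dots,U^H$ only through the answers.

\medskip\noindent\textbf{Step 5: Before an alarm, the models are accurate.}
By \eqref{eq:compare} and \eqref{eq:large},
\[
\widehat V_I^k(v^{(m)})\le4\widehat V_I^0(v^{(m)})+3Db^2\le\sigma_m^2,\qquad
\frac b{\sigma_m}\le b\sqrt dA^{1/4}\le\frac1{2\eta Qd}.
\]
So every submitted query is admissible. Since there was no alarm in (i), we have $\sum_m\sigma_m^2\le5A^{-1/2}$. Each estimated increment therefore has error $\lesssim A^{-1/4}$. The vector $g_t$ involves at most $h$ increments, so
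\[
\|g_t-\nabla F(x_t)\|\lesssim A^{-1/4}.
\]
Since there was no alarm in (iii), we have $V_I(w^I)\le3A^{-1/2}/d$. The errors in Lemma~\ref{lem:sparse} are then $\lesssim A^{-1/4}$ as well.

For $C_2$ large, all three errors of the model used in (iii) are at most $1/8$. By Proposition~\ref{prop:step}, a stationary output has $\|\nabla F\|\le9$. Any other output satisfies
\[
F(x_{t+1})\le F(x_t)-\tfrac74R_\ell+\tfrac18\rho_h\le F(x_t)-R_\ell .
\]
Thus an epoch that reaches $x_Q$ decreases $F$ by at least $QR_\ell=\rho_0/2$.

\medskip\noindent\textbf{Step 6: An alarm gives descent.}
Suppose that an alarm is raised for $I$, but every test point has value above $F(x_0)-\rho_0$. By Step 5, every center has value at most $F(x_0)$. So all the corresponding second differences of $F$ are at most $2\rho_0\le\omega(\rho_h)$. In particular, $\lambda^J(F)\lesssim1$ for all $J\supseteq I$. We bound the means of the three alarm statistics.

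For (i), use $1/\pi_i^I\le\sum_Jn/(N_{j(J)}\lambda_i^J)$ when $\pi_i^I<1$. Apply Lemma~\ref{lem:probe}(b) on $B_J$ at both $x_a$ and $x_t$. This gives
\[
V_I(|v|)\le\sum_J\frac1{N_{j(J)}}\cdot\frac1n\sum_i\frac{\|v_i\|^2}{\lambda_i^J}
\lesssim\sum_{j=0}^h\frac{d\rho_j^{2\alpha}}{N_j}\lesssim\frac{d\rho_0^{2\alpha}}n\le\frac1A .
\]
For (ii), $\sum_i\pi_i^I\le N_{j(I)}\lambda^I(F)\lesssim N_{j(I)}$. For (iii), \eqref{eq:b} gives
\[
V_I(w^I)\le\frac bn\sum_iw_i^I\lesssim bd\rho_h^\alpha\lesssim\frac{d^2\rho_0^{2\alpha}}{nQ^{\alpha-1/2}}\le\frac1{dA}.
\]
By Step 4 and \eqref{eq:large}, for $C_2$ large each statistic lies below its threshold. This is a contradiction. Hence an alarm decreases $F$ by at least $\rho_0$.

\medskip\noindent\textbf{Step 7: Cost.}
We now absorb $A$ into $\lesssim$. Before an alarm, all pools of depth $j$ have size $\lesssim N_j$, by Step 4. Scores and increments therefore cost $\lesssim\sum_j2^jN_j\lesssim n$. By \eqref{eq:walkcost}, the walks cost
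\[
\lesssim Q\big(\sqrt dN_h+d^{7/2}\rho_h^{2\alpha}\big)\le n\big(\sqrt d\,Q^{1/2-\alpha}+d^{5/2}Q^{1-2\alpha}\big)\le2n .
\]
The test points cost $\lesssim n$.

There are at most $1+CK_\eps/\rho_0$ epochs, and $n/\rho_0\lesssim d^{1-\theta}n^\theta$. This gives the stated budget. Each epoch fails with probability $O(ne^{-\LL})$, so for $C_0$ large the total failure probability is below $1/3$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

This proof uses its own notation and the original normalization.

\medskip\noindent\textbf{Step 1: The term $n$.}
Let $f_i(x)=\frac{c_\alpha}{2(1+\alpha)}|x_1|^{1+\alpha}-a_ix_1$. All $a_i$ vanish except at one uniformly random index, where $a_i=\pm2n\eps$ with a random sign. Assumption~\ref{ass:main} holds since $K_\eps\ge C$. The two signs give disjoint sets of $\eps$-stationary points. With at most $n/4$ evaluations, the success probability is at most $\frac14+\frac34\cdot\frac12<\frac23$.

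\medskip
Now put $m=\min\{n,\lfloor d/2\rfloor\}$. Let $\beta=1$, or let $\beta=\sqrt{16m\LL/n}$ if this is at most $1$. It suffices to prove, for both choices,
\begin{equation}\label{eq:goal}
\NN\ge m\beta^{-2}\cdot\beta^{1/\alpha}K_\eps/C .
\end{equation}
Since $m\beta^{-2}\le n$, Step 1 lets us assume that $\beta^{1/\alpha}K_\eps$ is large. Let $T$ be a power of $2$ comparable to a small constant times $\beta^{1/\alpha}K_\eps$.

\medskip\noindent\textbf{Step 2: A chain in low dimension.}
Take a complete binary tree with $T$ left leaves and $T$ right leaves. Leaves have height $0$, and the children of $v$ are $v0$ and $v1$. At each height, all left children share one block of coordinates and all right children share another. The root has its own block. The block of the left leaves has dimension $m$. Every other block has dimension $360\LL\le m$. The total dimension is at most $d$, and unused coordinates are ignored.

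Height $\ell$ has scale $r_\ell=2^{\ell/(1+\alpha/2)}$. In a block of dimension $k$ and height $\ell$, write $z_j=\sqrt kx_j/r_\ell$. Fix a smooth odd function $s$ with
\[
s(z)=z\text{ on }[-1,1],\quad0\le s'\le1,\quad s'(z)=0\text{ for }|z|\ge2,\quad|s|\le\tfrac43,\quad|s''|\le2 .
\]
Each node $v$ has an independent uniform \emph{key} $u_v\in\{\pm1\}^k$. Define
\[
p_v(x)=\frac1k\sum_ju_{v,j}s(z_j),\qquad W(x)=\sum_{\text{blocks}}\frac{r_\ell}k\sum_j|z_j-s(z_j)| ,
\]
where $p_v$ uses the block of $v$.

Assign each component $i$ a coordinate $j(i)$ of the left-leaf block, so that coordinate $j$ receives $n_j\ge n/(2m)$ components. For each left leaf $v$, draw signs $\zeta_{v,i}$ with mean $\beta u_{v,j(i)}$, independently given the keys. Set
\[
\tilde u_{v,j}=\frac1{\beta n_j}\sum_{j(i)=j}\zeta_{v,i},\qquad\tilde p_v=\frac1m\sum_j\tilde u_{v,j}s(z_j).
\]
Let $\mathcal E$ be the event that $u_{v,j}\tilde u_{v,j}\in[\frac12,\frac32]$ for all $v,j$. It is certain if $\beta=1$. Otherwise Hoeffding's inequality gives $\Pr(\mathcal E)\ge1-2Tme^{-\LL}\ge0.9$.

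Let $h_v=\tilde p_v+2$ for left leaves, and $h_v=r_\ell(p_v+2)$ for all other nodes. Let $\psi,\chi,\gamma$ be smooth nondecreasing gates that rise from $0$ to $1$ on $[0.2,0.3]$, $[0.3,0.4]$ and $[0.4,0.5]$, respectively. Put $P_v=h_v$ at the leaves. At height $\ell\ge1$, put
\[
P_v=\psi(p_v)h_v+\chi(p_v)A_\ell+(1-\chi(p_v))\Big[P_{v0}+\gamma(p_{v0})\big(P_{v1}+\gamma(p_{v1})h_v\big)\Big],
\]
where $B_0=4$, $A_\ell=2B_{\ell-1}+4r_\ell$ and $B_\ell=A_\ell+4r_\ell\le C2^\ell$. Thus the key of $v$ becomes visible after both subtrees are completed. Once that key is found, the subtrees are switched off and their coordinates can be reused. Define $P=P_{\rm root}$ and $\bar F=W-P$.

On $\mathcal E$, all $p_v$ and $\tilde p_v$ lie in $[-2,2]$. Regard them as independent variables in that range. By induction, the bracket lies in $[0,A_\ell]$, we have $0\le P_v\le B_\ell$, and $P_v$ is nondecreasing in every variable. Since $W\ge0=W(0)$,
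\begin{equation}\label{eq:gap}
\bar F(0)-\inf\bar F\le CT .
\end{equation}

Define $\Gamma_{\rm root}=1$, $\Gamma_{v0}=\Gamma_v(1-\chi(p_v))$ and $\Gamma_{v1}=\Gamma_{v0}\gamma(p_{v0})$. The variables of a node $v$ enter $P$ only through terms multiplied by $\Gamma_v$. Note that $\gamma(p_{v0})>0$ forces $\chi(p_{v0})=1$. By induction from the root, at most one node of each height has $\Gamma_v(1-\chi(p_v))>0$. Hence \emph{at most one node in each block has $\Gamma_v>0$}. Wherever $\Gamma_v$ vanishes, so do all its derivatives.

\medskip\noindent\textbf{Step 3: On $\mathcal E$, if $p_{\rm root}(x)<1/2$ then $\|\nabla\bar F(x)\|\ge1/5$.}
Descend from the root, maintaining $\Gamma_v=1$ and $p_v<1/2$. Stop if $v$ is a leaf, if $p_v\ge0.3$, or if both children have $p\ge1/2$. Otherwise move to the leftmost child with $p<1/2$.

Let $v$ be the final node, with height $\ell$ and block dimension $k$. If $v$ is a left leaf, then $\partial P/\partial\tilde p_v=1$ and $\partial P/\partial p_v\ge0$. In every other case $h_v$ has coefficient at least $1$, so $\partial P/\partial p_v\ge r_\ell$. No other node of this block contributes to the gradient. Hence, in this block,
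\[
\sqrt k\,\partial_{x_j}\bar F=\operatorname{sign}(z_j)(1-s'(z_j))-\mu_ju_{v,j}s'(z_j),\qquad\mu_j\ge\tfrac12 .
\]
When $u_{v,j}z_j\le1$, the right side has absolute value at least $1/2$. Let $\tau$ be the fraction of such coordinates. Then $\frac12>p_v\ge(1-\tau)-\frac43\tau$, so $\tau>3/14$. This gives $\|\nabla\bar F\|\ge\frac12\sqrt{3/14}>1/5$.

\medskip\noindent\textbf{Step 4: One-sided components.}
Write $P=P^0+\sum_v\Gamma_v\tilde p_v$, where the sum is over left leaves. Put $G_i=\sum_v\zeta_{v,i}\Gamma_v$, again over left leaves. Then $|G_i|\le1$, and $G_i$ does not depend on the left-leaf block. Let $\kappa(z)$ be the projection of $z$ onto $[-3,3]$, and let $\Theta(z)=5\int_0^z\kappa$. With $z$ denoting the coordinates of the left-leaf block, define
\[
\bar f_i=W-P^0+\frac1\beta\Big[\frac1m\sum_j\Theta(z_j)-\frac n{mn_{j(i)}}\Big(\Theta(z_{j(i)})+s(z_{j(i)})G_i\Big)\Big].
\]
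The average of the $\bar f_i$ is $\bar F$. We show that each $\bar f_i$ satisfies \eqref{eq:osh} with constant $C/\beta$.

For $a=1,2$, a node of height $\ell$ has $\|\nabla^ap_v\|\le2r_\ell^{-a}$. The product $\Gamma_v$ contains at most two gates from each height $\ge\ell$, and none from lower heights. The scales are geometric, so $\|\nabla^a\Gamma_v\|\le Cr_\ell^{-a}$.

Unrolling the recursion writes $P^0$ as a sum of one term per node. For an internal node $v$, this term is
\[
\Gamma_v\big[\psi(p_v)h_v+\chi(p_v)A_\ell+(1-\chi(p_v))\gamma(p_{v0})\gamma(p_{v1})h_v\big].
\]
For a right leaf it is $\Gamma_vh_v$, and for a left leaf it is $2\Gamma_v$. At most two terms of height $\ell$ contribute at any point, so their sum has $a$-th derivative at most $C2^\ell r_\ell^{-a}$. Interpolating, its gradient is $\alpha$-H\"older with constant $C2^\ell r_\ell^{-1-\alpha}$. These constants are summable.

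Each block of $W$ has gradient at most $1$ and Hessian at most $2/r_\ell$. This gives the summable H\"older constants $Cr_\ell^{-\alpha}$. The gradient of $m^{-1}\sum_j\Theta(z_j)$ is bounded and Lipschitz with absolute constants.

It remains to treat $\varphi=-\Theta(z)-s(z)G$, where $z=z_{j(i)}$ and $G=G_i$. Take two points $x,x'$ at distance $t$, with corresponding coordinates $z,z'$. Put $e=|\kappa(z)-\kappa(z')|$ and $\delta=|z-z'|$. Then
\[
e\le\min\{\delta,6\},\qquad|s(z)-s(z')|\le e,\qquad|s'(z)-s'(z')|\le2e .
\]
The coordinate $z$ contributes at most
\[
-5e\delta+2e\delta+s'(z')\,|G(x)-G(x')|\,\delta
\]
to $\ip{\nabla\varphi(x)-\nabla\varphi(x')}{x-x'}$. If $s'(z')\ne0$, then $|z'|<2$ and so $e\ge\min\{\delta,1\}$. The last term is therefore at most $Cet$ when $\delta\le1$, and at most $2e\delta$ when $\delta>1$. The other coordinates contribute at most $Cet+C\min\{t,t^2\}$, because the first two derivatives of $G$ are bounded. Using $e\le6$, the total is at most
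\[
-e^2+Cet+C\min\{t,t^2\}\le C\min\{t,t^2\}\le Ct^{1+\alpha}.
\]
Since $0<n/(mn_j)\le2$, the claim follows.

\medskip\noindent\textbf{Step 5: Each left leaf costs $m/\beta^2$ evaluations.}
Order the nodes in post-order $\prec$, and let $v_1\prec\dots\prec v_T$ be the left leaves. Call $x$ \emph{$t$-quiet} if $p_v(x)<0.2$ for all $v\succeq v_t$.

Near a $t$-quiet point, all gates of the nodes $v\succeq v_t$ vanish. For an internal node $v\succ v_t$, the function $h_v$ is multiplied by $\psi(p_v)$ or $\gamma(p_{v1})$, and both are zero. For a leaf $v\succ v_t$, let $w$ be the lowest common ancestor of $v$ and $v_t$. Then $\Gamma_v$ contains the zero factor $\gamma(p_{w0})$. So near such a point, $\bar f_i$ equals a truncated formula that involves only the keys $u_v$ with $v\prec v_t$ and the signs $\zeta_{v,i}$ with $v\preceq v_t$.

Let $N_0=\lfloor m/(180\beta^2)\rfloor$, and consider an algorithm with $TN_0$ evaluations. Split them into $T$ stages of length $N_0$, and regard the output as one more point of stage $T$. In an \emph{ideal run}, stage $t$ is answered by the $t$-th truncated formula. The ideal and real runs agree as long as each point of stage $t$ is $t$-quiet.

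Let $x$ be any one of the points of stage $t$ in the ideal run. For $v\succ v_t$, it is independent of $u_v$. Hoeffding's inequality gives $\Pr(p_v(x)\ge0.2)\le e^{-k/90}\le e^{-\LL}$.

For $v=v_t$, let $\mathbb Q$ be the law under which the signs $\zeta_{v,i}$ are fair and independent of the key. The same argument gives $\mathbb Q(p_v(x)\ge0.2)\le e^{-m/90}$. The joint law of the key and the observed signs has density
\[
\prod_i\big(1+\beta u_{v,j(i)}\zeta_{v,i}\big)
\]
with respect to $\mathbb Q$. The product is over the at most $N_0$ distinct components evaluated in stage $t$. Conditioning successively, its second moment under $\mathbb Q$ is at most $(1+\beta^2)^{N_0}\le e^{m/180}$. By Cauchy--Schwarz,
\[
\Pr(p_v(x)\ge0.2)\le e^{-m/360}\le e^{-\LL}.
\]
A union bound shows that the real output has $p_{\rm root}<0.2$, except with probability $4T(TN_0+1)e^{-\LL}\le0.1$.

\medskip\noindent\textbf{Step 6: Scaling.}
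Set $f_i(x)=6\eps R\,\bar f_i(x/R)$ with $R=(C\eps/(\beta c_\alpha))^{1/\alpha}$. By Step 4, each $f_i$ satisfies \eqref{eq:osh}. On $\mathcal E$, inequality \eqref{eq:gap} bounds the gap by $C\eps RT\le\Delta$, provided the constant defining $T$ is small. By Steps 3 and 5, the algorithm succeeds with conditional probability at most $1/9$ given $\mathcal E$. So on some instance satisfying Assumption~\ref{ass:main}, it succeeds with probability below $2/3$. Hence $\NN>TN_0$, which is \eqref{eq:goal}. \qed

\end{document}
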